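# Equivalent Hidden Markov Models of Minimal Dimension: Aliased Pairs Give a Ball, Aliased Triples Are Universal

Claude

*Autonomous unpublished manuscript*

**Abstract:** This article concerns stationary processes of dimension $m$ that have a hidden Markov model (HMM) with $m$ states. We study the space of all such HMMs of a given process, up to relabeling. States with equal emission distributions are called *aliased*. Without aliasing, the space is known to be a point. If states are aliased at most in pairs, we show that it is homeomorphic to a compact convex set, that an $m$-state HMM whose word probabilities are off by $\delta$ lies within $O(\sqrt\delta)$ of an exact one, and that for rational data some exact HMM can be written with square roots. These statements are sharp, and all three fail for triples, already over two letters. The space can then be homeomorphic to any nonempty compact semialgebraic set, and each such homotopy type occurs on an open set of strictly positive transition matrices. Even a unique HMM can depend on its process with a Hölder exponent no better than $2^{-\Omega(m)}$, or require any prescribed real algebraic number.

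**Zusammenfassung:** Wir untersuchen, bis auf Umbenennung der Zustände, den Raum aller gleich großen HMMs, die zu einem HMM minimaler Dimension äquivalent sind. Teilen sich jeweils höchstens zwei Zustände eine Ausgabeverteilung, so ist er homöomorph zu einer kompakten konvexen Menge. Sind drei erlaubt, so tritt bis auf Homöomorphie jede nichtleere kompakte semialgebraische Menge auf.

## 1 Introduction

This article determines how much of the uniqueness theory of minimal-dimension hidden Markov models (HMMs) survives when several states may share an emission distribution.

Jaeger [11] treats HMMs as a subclass of observable operator models (OOMs). He shows that equivalent HMMs of minimal dimension differ by a block-diagonal change of basis, with one block for each class of states that emit alike (his Proposition 17). If all classes are singletons, the HMM is therefore unique (his Proposition 18). Otherwise the equivalent HMMs are singled out by a system of inequalities. He leaves this system unsolved and suggests that such inequalities are what stands in the way of a tidy theory of HMMs.

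Call the size of the largest class the *multiplicity*, and write $E$ for the space of equivalent minimal HMMs up to relabeling. Our first theme is that a tidy theory does exist at multiplicity two, however many pairs there are (section 3). Our second theme is that at multiplicity three the inequalities can express any polynomial constraints on bounded variables (section 5). Both rest on a translation between HMMs and systems of cones (sections 2 and 4).

A small example shows what to expect. Let states 2 and 3 emit alike, fix $0\le t<1/2$, and consider the column-stochastic matrices

$$\mu=\begin{pmatrix}1/2&0&1/2+x-y\\ 1/2&1/2+x&y\\ 0&1/2-x&1/2-x\end{pmatrix},\qquad y=\frac{t^2-x^2}{1/2-x},\qquad |x|\le t .$$

The chain enters the pair at state 2 and leaves it from state 3. The distribution of the time spent in the pair is fixed by the trace $1$ and the determinant $1/4-t^2$ of the lower right block. Hence the whole segment $|x|\le t$ generates one process. Moreover, the process depends on $t$ only through $t^2$, so a change of order $t^2$ in the process permits a change of order $t$ in the HMM.

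Convexity and square roots are typical of pairs. For HMMs whose number of states $m$ equals the dimension of their process, the results are as follows.

| Multiplicity | $E$ up to homeomorphism | Hölder exponent for recovering an HMM from its process | Numbers needed for rational data |
|---|---|---|---|
| 1 | a point [11] | $1$ | rationals |
| at most 2 | a point or a closed ball (prop. 3) | $1/2$ always holds (prop. 7) | square roots suffice (prop. 5) |
| at most 3 | any nonempty compact semialgebraic set (prop. 12) | can be $2^{-\Omega(m)}$ (prop. 13) | any real algebraic number (prop. 12) |

The second row holds over every finite alphabet and is sharp (propositions 9 and 13). The third needs only two letters. Up to homotopy, its first entry persists on open sets of strictly positive transition matrices (proposition 14).

Equivalent HMMs are described algebraically in [10] and [16], and uniqueness for distinct emissions is treated in [1]. Invariant cones are a classical tool [8], and the special role of planar cones for the *existence* of realizations appears in [5]. The closest predecessor of section 3 is the work of Weiss and Nadler [17]. They allow a single aliased pair, describe the resulting planar region, and derive a test for uniqueness.

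Section 5 is a universality theorem in the tradition of Mnëv [12]. The topology of spaces of stochastic matrix factorizations was studied in [13]. Universality is known for nonnegative factorizations [14] and nested polytopes [6], where the dimension of the polytopes grows with the set to be encoded. We use only segments and triangles, and section 3 shows that segments alone cannot suffice. That minimization of labeled Markov chains can require irrational numbers was shown in [4]. Zubia and Jansen [18] encode polynomial equations in HMMs by confining the competing models to a prescribed parametric family. Here every HMM of the same size competes.

## 2 From HMMs to cones

We use the notation of [11]. The *internal sum* $\sigma$ is the row vector $(1,\dots,1)$. An OOM $\mathcal A=(\mathbb R^m,(\tau_a)_{a\in\Sigma},w_0)$ has a transition matrix $\mu=\sum_a\tau_a$ with $\sigma\mu=\sigma$, and satisfies $\mu w_0=w_0$ and $\sigma w_0=1$. A word $\bar c=c_1\dots c_n$ has probability $P_{\mathcal A}[\bar c]=\sigma\tau_{\bar c}w_0\ge0$, where $\tau_{\bar c}=\tau_{c_n}\cdots\tau_{c_1}$. Two OOMs are *equivalent* if these probabilities agree. The least dimension of an equivalent OOM is the *dimension* of the process.

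We need three standard facts. For the first two see [2]. The third is Proposition 16 of [11].

- **(F1)** $\mathcal A$ has minimal dimension iff the vectors $\tau_{\bar c}w_0$ span $\mathbb R^m$ and the rows $\sigma\tau_{\bar c}$ span its dual. Words of length less than $m$ then suffice.
- **(F2)** Two $m$-dimensional OOMs that agree on all words of length less than $2m$ are equivalent.
- **(F3)** If $\mathcal A$ has minimal dimension, the equivalent $m$-dimensional OOMs are exactly the OOMs $\mathcal A^R=(\mathbb R^m,(R^{-1}\tau_aR)_a,R^{-1}w_0)$, with $R$ invertible and $\sigma R=\sigma$.

For $\mathcal A$ of minimal dimension, fix $m$ words of length less than $m$, the first one empty, whose rows $\sigma\tau_{\bar c}$ are independent. For any $m$-dimensional OOM $\mathcal B$, let $F(\mathcal B)$ be the matrix of its rows for these words. Then $R$ is determined by $\mathcal A^R$:

$$R=F(\mathcal A)^{-1}F(\mathcal A^R).\tag{1}$$

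**Definition 1** *An OOM is* diagonal-form *if $\tau_a=\mu o_a$ with diagonal matrices $o_a$, which we require to be nonnegative and to sum to the identity. It is an* HMM *if $\mu$ and $w_0$ are nonnegative too. Two states belong to the same* class *if their entries agree in every $o_a$. The* multiplicity *is the size of the largest class.*

The classes $\nu$ split $\mathbb R^m$ into coordinate subspaces $V_\nu$, and $\mu$ into blocks $\mu_{\nu\kappa}:V_\kappa\to V_\nu$. The distance between two $m$-state HMMs is the largest difference between corresponding entries of $\mu$, $o_a$ and $w_0$.

**Definition 2** *For a diagonal-form OOM $\mathcal A$ of minimal dimension $m$, let $H(\mathcal A)$ be the set of equivalent $m$-state HMMs, and $E(\mathcal A)$ its quotient by permutations of the states. We call $\mathcal A$ a* minimal model *if $H(\mathcal A)$ is nonempty.*

Every HMM of minimal dimension is a minimal model, and $H(\mathcal A)$ consists of the smallest HMMs of its process. We admit signed entries in $\mathcal A$ in order to speak of rational models whose smallest HMMs are irrational.

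**Definition 3** *A cone is* simplicial *if it is generated by a basis. A cone $K=\bigoplus_\nu K_\nu$ is* admissible *for $\mathcal A$ if each $K_\nu$ is generated by a basis of $V_\nu$ whose vectors have internal sum 1, and if $\mu K\subseteq K$ and $w_0\in K$.*

The following is a geometric form of Proposition 17 of [11].

**Proposition 1** *The transition matrix of a minimal model $\mathcal A$ is invertible. Assigning to $\mathcal A^R$ the cone generated by the columns of $R$ gives a bijection from $E(\mathcal A)$ onto the admissible cones.*

**Proof.** All $\tau_{\bar c}w_0$ lie in the image of $\mu$, so $\mu$ is invertible by (F1). If $\mathcal A^R$ is an HMM, its emission matrices must therefore be $R^{-1}o_aR$. These are diagonal iff each column of $R$ lies in some $V_\nu$, and then they are the $o_a$ up to a common permutation. Nonnegativity of $R^{-1}\mu R$ and $R^{-1}w_0$ says that $\mu K\subseteq K$ and $w_0\in K$. Finally, $K$ determines the columns of $R$ up to order, and by (1), reordering them is the same as relabeling states. □

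## 3 On pairs of aliased states

In this section all models have multiplicity at most two. We first find two distinguished HMMs.

**Proposition 2** *A minimal model of multiplicity at most two has a least admissible cone $K^{\min}$ and a greatest admissible cone $K^{\max}$.*

**Proof.** Let $K^{\min}$ be the intersection of all admissible cones, and $K^{\max}$ the closed convex cone generated by their union. Both are direct sums over the classes, are invariant under $\mu$, and contain $w_0$.

An admissible cone is invariant under each $o_a$ and thus contains all $\tau_{\bar c}w_0$. Hence $K^{\min}$ spans $\mathbb R^m$. The generators of admissible cones are uniformly bounded by (1), since $F(\mathcal B)$ has entries in $[0,1]$ for an HMM $\mathcal B$.

In a two-dimensional $V_\nu$, both cones are therefore cones over a nondegenerate compact segment of the line $\sigma=1$. The two endpoints form the required basis. □

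Next we introduce coordinates. Let $\mathcal A$ itself be an HMM, and write $j'$ for the partner of a paired state $j$. Choose numbers $x_j>-1$ with $x_jx_{j'}<1$, one for each paired state, and put

$$u_j=e_j+x_je_{j'},\qquad \varphi_i=e_i^{\mathsf T}-x_{i'}e_{i'}^{\mathsf T}.$$

Here and below, terms that refer to a nonexistent partner are zero. Let $R(x)$ have the columns $u_j/\sigma u_j$. We have $\varphi_iu_j=0$ for $i\ne j$, and $\varphi_iu_i>0$. Thus the $(i,j)$ entry of $R(x)^{-1}\mu R(x)$ is

$$B_{ij}(x)=\varphi_i\mu u_j=\mu_{ij}+\mu_{ij'}x_j-x_{i'}(\mu_{i'j}+\mu_{i'j'}x_j)\tag{2}$$

times a positive factor, which tends to 1 as $x\to0$. These coordinates are most useful when they are centered at $K^{\max}$.

**Proposition 3** *If $\mathcal A$ is a minimal model of multiplicity at most two, then $E(\mathcal A)$ is homeomorphic to a compact convex set. In particular, an HMM that is isolated in $E(\mathcal A)$ is its only point.*

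**Proof.** Replace $\mathcal A$ by the HMM that belongs to $K^{\max}$, so that $K^{\max}$ becomes the nonnegative orthant. Every admissible cone is then generated by the columns of $R(x)$ for a unique $x\ge0$ with $x_jx_{j'}<1$. Larger $x$ give smaller cones. Let $x^*$ belong to $K^{\min}$.

On the box $0\le x\le x^*$ we have $x_jx_{j'}<1$, and the cone contains $w_0$. So $E(\mathcal A)$ is a continuous bijective image of the compact set

$$L=\{x\mid 0\le x\le x^*,\ B_{ij}(x)\ge0\text{ for all }i,j\},$$

and is homeomorphic to it. We show that $L$ is convex.

If $i$ is unpaired, $B_{ij}\ge0$ holds on the whole box. If $j$ is unpaired, the inequality is linear. Otherwise we treat $B_{ij}\ge0$ and $B_{ij'}\ge0$ together. Let $p$ and $q$ be rows $i$ and $i'$ of $\mu$, restricted to the class of $j$. The two inequalities read

$$pu_j\ge x_{i'}\,qu_j,\qquad pu_{j'}\ge x_{i'}\,qu_{j'}.$$

Name the partners so that $D=p_{j'}q_j-p_jq_{j'}\ge0$. If $D=0$, then either $q=0$ and the inequalities hold on the box, or $p=cq$ with $q\neq 0$ and they amount to $x_{i'}\le c$.

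If $D>0$, then $q_j>0$, and the first inequality is

$$x_{i'}\le\frac{p_j+p_{j'}x_j}{q_j+q_{j'}x_j}.$$

The right side has the nonincreasing derivative $D/(q_j+q_{j'}x_j)^2$, so this condition is convex. It implies the second inequality, because

$$(pu_{j'})(qu_j)-(pu_j)(qu_{j'})=D(1-x_jx_{j'})>0.\qquad\square$$

For the other two results we need the shape of the inequalities near an arbitrary HMM.

**Proposition 4** *Let $\mathcal A$ be an HMM of minimal dimension and multiplicity at most two. For $x$ near 0, $\mathcal A^{R(x)}$ is an HMM iff $x$ satisfies a finite system of inequalities of the three types*

$$x_j\ge0,\qquad -x_k\ge0,\qquad f(x_j)-x_k\ge0,\tag{3}$$

*where $f(t)=\beta t/(\gamma+\zeta t)$ with $\beta,\gamma>0$. Each left side is an entry of $R(x)^{-1}\mu R(x)$ times a bounded positive factor.*

*In the first type, $e_j$ spans the kernel of a block of $\mu$. In the second, $e_k$ spans the image of a block. In the third, an invertible block maps the line through $e_j+te_{j'}$ onto the line through $e_k+f(t)e_{k'}$.*

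**Proof.** Since $0\le\tau_{\bar c}w_0\le w_0$ for all words, (F1) gives $w_0>0$. Hence only the conditions $B_{ij}\ge0$ with $\mu_{ij}=0$ matter near 0. Put $k=i'$, $\beta=\mu_{ij'}$, $\gamma=\mu_{i'j}$ and $\zeta=\mu_{i'j'}$. Then

$$B_{ij}=\beta x_j-\gamma x_k-\zeta x_jx_k .$$

The cases $\beta>0=\gamma$, $\gamma>0=\beta$ and $\beta,\gamma>0$ give the three types, and the statements about the block can be read from its entries. If $\beta=\gamma=0$, the condition is redundant, since then $B_{i'j}=\zeta x_j$ and $B_{ij'}=-\zeta x_k$. □

**Proposition 5** *If a minimal model of multiplicity at most two has rational entries, then the HMM belonging to $K^{\max}$ has its entries in a field generated by square roots of rationals.*

**Proof.** Call a state $j$ of this HMM *quadratic* if the corresponding generator $r_j$ of $K^{\max}$ has its coordinates in a field of degree at most two over $\mathbb Q$. It suffices to show that all states are quadratic. This is clear for unpaired states.

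Apply proposition 4 to the HMM. Its blocks are the rational blocks of the given model, written in the basis $(r_j)$. A state that occurs in an inequality of the first two types therefore has a rational generator. Join $j$ and $k$ by an edge for each inequality of the third type. An invertible rational matrix maps the line of $r_j$ onto that of $r_k$, so both states are quadratic or neither is.

Suppose that $j$ is not quadratic. Multiplying blocks and their inverses along a closed walk from $j$ gives a rational $2\times2$ matrix with eigenvector $r_j$. This matrix must be scalar. Hence the maps $f^{\pm1}$ compose to the identity along every closed walk in the component of $j$.

Choose a small $x_j<0$, propagate it through the component by the maps $f^{\pm1}$, and set the other coordinates to 0. This satisfies (3) and yields an admissible cone not contained in $K^{\max}$, a contradiction. □

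We turn to approximate solutions. We use Hoffman's theorem [9]: the distance from a point to a fixed nonempty polyhedron is at most a constant times the largest violation of its defining inequalities.

**Proposition 6** *Let $x^n\to0$ and $0<\delta_n\to0$, and suppose that all left sides of a fixed system (3) are at least $-\delta_n$ at $x^n$. Along a subsequence, there are exact solutions $\tilde x^n=x^n+O(\sqrt{\delta_n})$.*

**Proof.** We suppress the index $n$. After passing to a subsequence, each index $j$ is either *small*, meaning $x_j=O(\sqrt\delta)$, or *large*, meaning that $x_j$ has constant sign and $|x_j|/\sqrt\delta\to\infty$. We may also assume that $|x_j/x_k|$ converges in $[0,\infty]$ for all large $j,k$. Put two large indices in one *group* if their signs agree and this limit is finite and nonzero.

Set $\tilde x_j=0$ for small $j$. Now consider a group whose coordinates have order $\rho$, and put $y_j=1/x_j$. For an inequality of the third type with both indices in the group,

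$$y_k-\frac\gamma\beta\,y_j-\frac\zeta\beta=\frac{f(x_j)-x_k}{x_kf(x_j)}.\tag{4}$$

The denominator is positive and of order $\rho^2$. Thus $y$ satisfies a fixed system of *linear* inequalities up to an error $O(\delta/\rho^2)$, which tends to zero. By Farkas' lemma this system is solvable, and Hoffman's theorem gives a solution $\tilde y=y+O(\delta/\rho^2)$. Then $\tilde x_j=1/\tilde y_j=x_j+O(\delta)$. By (4), $\tilde x$ satisfies the inequalities of the third type within the group.

Inequalities that involve only small indices hold at $\tilde x$ with equality. In each remaining inequality, the left side at $x$ has an absolute value comparable to the largest coordinate involved, and this coordinate is large. Being at least $-\delta$, the left side is positive. It stays positive after a change of order $\sqrt\delta$. □

For two OOMs put $d(\mathcal A,\mathcal B)=\sup_{\bar c}|P_{\mathcal A}[\bar c]-P_{\mathcal B}[\bar c]|$, which is the metric of [11]. Let $d_m\le d$ be the same supremum over words of length less than $2m$.

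**Proposition 7** *Let $\mathcal A$ be a minimal model of dimension $m$ and multiplicity at most two. There is a constant $C$, depending on $\mathcal A$, such that every $m$-state HMM $\mathcal B$, aliased or not, satisfies*

$$\operatorname{dist}(\mathcal B,H(\mathcal A))\le C\,d_m(\mathcal A,\mathcal B)^{1/2}.$$

*At multiplicity one, the exponent $1/2$ can be replaced by 1.*

**Proof.** Otherwise there are HMMs $\mathcal B_n$ with $\operatorname{dist}(\mathcal B_n,H(\mathcal A))>n\sqrt{\delta_n}$, where $\delta_n=d_m(\mathcal A,\mathcal B_n)$. Then $\delta_n\to0$, and $\delta_n>0$ by (F2). Along a subsequence, $\mathcal B_n$ converges to an HMM, which lies in $H(\mathcal A)$ by (F2). We may assume that this limit is $\mathcal A$. The data of $\mathcal B_n$ carry a superscript $n$.

Let $W$ be an invertible matrix with columns $\tau_{\bar c}w_0$, $|\bar c|<m$, and let $W_n$ be its counterpart for $\mathcal B_n$. Write $F=F(\mathcal A)$ and $F_n=F(\mathcal B_n)$. The entries of $F_nW_n$, $F_n\tau^n_aW_n$ and $F_nw_0^n$ are probabilities of words of length less than $2m$. They differ by at most $\delta_n$ from those of $FW$, $F\tau_aW$ and $Fw_0$.

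Put $S_n=F^{-1}F_n$. Then $S_n\to I$, and $\sigma S_n=\sigma$ because both $F$ and $F_n$ have first row $\sigma$. Moreover,

$$S_n\tau_a^nS_n^{-1}=F^{-1}(F_n\tau^n_aW_n)(F_nW_n)^{-1}F=\tau_a+O(\delta_n),\qquad S_nw_0^n=w_0+O(\delta_n).$$

As $\mu$ is invertible, it follows that $S_no^n_a-o_aS_n=O(\delta_n)$, that is,

$$(S_n)_{ij}\,\big((o_a^n)_{jj}-(o_a)_{ii}\big)=O(\delta_n).$$

For $i=j$ this gives $o_a^n=o_a+O(\delta_n)$. For $i,j$ in different classes it gives $(S_n)_{ij}=O(\delta_n)$. Since the columns of $S_n$ sum to 1, we get $S_n=R(x^n)+O(\delta_n)$ with $x^n\to0$.

So the parameters of $\mathcal B_n$ are within $O(\delta_n)$ of those of $\mathcal A^{R(x^n)}$. Because $\mu^n\ge0$, the point $x^n$ violates the system of proposition 4 by $O(\delta_n)$. Proposition 6 now provides, along a subsequence, members of $H(\mathcal A)$ within $O(\sqrt{\delta_n})$ of $\mathcal B_n$, a contradiction.

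At multiplicity one, start with $n\delta_n$ in place of $n\sqrt{\delta_n}$. The same computation gives $S_n=I+O(\delta_n)$, which is already a contradiction. □

For an irreducible HMM, the frequencies of these words in a sample of length $N$ have errors of order $N^{-1/2}$ in probability. Under the assumptions of proposition 7, the $m$-state HMM that fits them best is therefore within order $N^{-1/4}$ of $H(\mathcal A)$, in probability.

## 4 From cones back to HMMs

To construct examples, we prescribe inclusions between cones and build a model around them.

**Definition 4** *A* cone system *has finitely many* nodes *$\nu$, each with a real vector space $V_\nu$ and simplicial cones $K_\nu^-\subseteq K_\nu^+$. It also has finitely many* arrows*, which are linear maps $g:V_\kappa\to V_\nu$. A* solution *is a family of simplicial cones with $K^-_\nu\subseteq K_\nu\subseteq K_\nu^+$ for all nodes and $gK_\kappa\subseteq K_\nu$ for all arrows.*

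**Proposition 8** *Let a cone system have a solution, and let its nodes have dimension at most $r\le3$. Then there is a minimal model $\mathcal A$ over $\{a,b\}$ such that:*

1. *Its multiplicity is at most $r$, and its number of states is linear in the number of nodes and arrows. It is rational if the system is.*
2. *The solutions correspond bijectively to the points of $E(\mathcal A)$. The entries of the HMM are rational functions of the generators of the cones.*
3. *In every member of $H(\mathcal A)$, the square of the transition matrix is strictly positive, and all emission probabilities lie in $[1/3,2/3]$.*

**Proof.** *Preparation.* For each arrow, make fresh copies of its two ends and let the arrow run between the copies. Join each copy to its original by identity arrows in both directions. This leaves the solutions unchanged and removes loops and parallel arrows.

Choose coordinates in which each $K_\nu^+$ is the nonnegative orthant. For each generator $p$ of $K_\nu^-$, add a one-dimensional *source* node with the arrow $1\mapsto p$ into $V_\nu$. For each coordinate of $V_\nu$, add a one-dimensional *sink* node that receives this coordinate. Give the new nodes the bounds $K^-=K^+=\mathbb R_{\ge0}$. The bounds on the old nodes are now expressed by arrows. Let $n_0$ be the number of nodes so far, and add one more one-dimensional node $0$, the *hub*.

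*The model.* Choose $q_\nu$ in the interior of $K_\nu^-$, rational and with internal sum 1. Define a block matrix $G$ by

$$G_{\nu\kappa}=\varepsilon g\ \text{ for an arrow } g:V_\kappa\to V_\nu,\qquad G_{\nu0}=\frac{q_\nu}{n_0},\qquad G_{0\kappa}=\sigma-\sum_{\nu\ne0}\sigma G_{\nu\kappa},$$

where $\nu,\kappa\ne0$. All other blocks are zero. Then $\sigma G=\sigma$. Fix a rational $\varepsilon>0$ so small that every $G_{0\kappa}$ is strictly positive.

Put $\mu=(2I+G)/3$. Let $o_a$ act on $V_\nu$ as a rational scalar in $[1/3,2/3]$, with different scalars for different nodes. Put $o_b=I-o_a$, $\tau_a=\mu o_a$ and $\tau_b=\mu o_b$.

Take any solution, with $\mathbb R_{\ge0}$ at the hub. Its generators lie in the orthant, so they can be scaled to internal sum 1. Let $R$ be their matrix. Then $R^{-1}GR$ is stochastic, and its hub row and hub column are strictly positive off the diagonal. Hence $R^{-1}\mu R$ is stochastic with a strictly positive square. Its eigenvalues lie within $1/3$ of $2/3$, so $\mu$ is invertible.

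There is thus a unique $w_0$ with $\mu w_0=w_0$ and $\sigma w_0=1$, and it satisfies $R^{-1}w_0>0$. This completes the definition of $\mathcal A$. It is an OOM because $\mathcal A^R$ is an HMM.

*Minimal dimension.* The span of the vectors $\tau_{\bar c}w_0$ is invariant under $\mu$, hence under $G$, $\mu^{-1}$ and $o_a=\mu^{-1}\tau_a$. It is therefore invariant under the projections onto the $V_\nu$, which are polynomials in $o_a$. Projecting $w_0$ shows that it contains the hub. Applying $G$ and projecting shows that it contains all sources and sinks, and then the generators of each $K_\nu^-$. So it is the whole space.

Dually, the span of the rows $\sigma\tau_{\bar c}$ contains the hub coordinate, then the coordinates of all sources and sinks, and then, through the sinks, all other coordinates. Now (F1) applies.

*The bijection.* We have seen that solutions give admissible cones. Conversely, an admissible cone equals $\mathbb R_{\ge0}$ on each one-dimensional node, and the off-diagonal blocks of $\mu$ impose all arrow conditions. Proposition 1 finishes the proof. □

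We represent a real number $x$ by the planar cone

$$C(x)=\operatorname{cone}\{(1,x),(0,1)\}=\{v\mid v_1\ge0,\ v_2\ge xv_1\}.$$

For rationals $l\le u$, the simplicial cones between $C(u)$ and $C(l)$ are exactly the $C(x)$ with $l\le x\le u$. A node with these bounds is called a *variable with range* $[l,u]$.

The value of a variable can be read from the HMM. Since $(1,u)=(1,x)+(u-x)(0,1)$, the source belonging to $(1,u)$ moves to the state belonging to $(0,1)$ with probability

$$\lambda\,(u-x),\tag{5}$$

where $\lambda>0$ is a rational constant.

Two small systems show that propositions 3 and 5 are sharp.

**Proposition 9** *For rational binary minimal models of multiplicity two, $E(\mathcal A)$ can be a ball of any dimension. It can also be a single HMM with an irrational entry.*

**Proof.** With $n$ variables of range $[0,1]$ and no arrows, we get an $n$-cube.

For the second claim, take one node with $K^-=\operatorname{cone}\{(1,\pm1)\}$ and $K^+=\operatorname{cone}\{(1,\pm2)\}$. Give it the loops $g(v)=(3v_1+2v_2,\,4v_1+3v_2)$ and $g^{-1}$. A solution satisfies $gK=K$. Since $\det g>0$, both its generators are eigenvectors of $g$. Both eigenvalues are positive, so the only solution is $\operatorname{cone}\{(1,\pm\sqrt2)\}$. By (1), its HMM is not rational. □

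## 5 On triples of aliased states

In three dimensions, sums and intersections of simplicial cones need not be simplicial, and the proof of proposition 2 breaks down. We now show that three-dimensional nodes can add and multiply.

**Proposition 10** *Consider finitely many real variables, each confined to a compact interval with rational ends, and finitely many conditions of the forms*

$$z=\alpha x+\beta y\quad(\alpha,\beta\in\mathbb Q_{\ge0})\qquad\text{and}\qquad x\ge0,\ y\le0,\ xy\le z.\tag{6}$$

*There is a rational cone system with nodes of dimension at most three whose solutions correspond bijectively to the satisfying assignments. It has a bounded number of nodes and arrows per variable and condition. The generators of its cones are affine functions of the variables.*

**Proof.** Take one variable node for each variable, and choose an integer $M$ such that all ranges lie in $[-M,M]$. Define the simplicial cones

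$$\begin{aligned}T(x,y)&=\operatorname{cone}\{(1,x,y),(0,1,0),(0,0,1)\}=\{v\mid v_1\ge0,\ v_2\ge xv_1,\ v_3\ge yv_1\},\\ T'(x,y)&=\operatorname{cone}\{(1,0,x),(0,1,y),(0,0,1)\}=\{v\mid v_1,v_2\ge0,\ v_3\ge xv_1+yv_2\}.\end{aligned}$$

*Forcing a new node to carry $T(x,y)$.* Give it the bounds $T(M,M)\subseteq K\subseteq T(-M,-M)$ and the arrows

$$\begin{aligned}K\to C(x)&:\ v\mapsto(v_1,v_2),&\qquad C(x)\to K&:\ v\mapsto(v_1,v_2,Mv_1),\\ K\to C(y)&:\ v\mapsto(v_1,v_3),& C(y)\to K&:\ v\mapsto(v_1,Mv_1,v_2).\end{aligned}$$

The cone $T(x,y)$ satisfies these conditions. Conversely, let a simplicial cone $K$ satisfy them. The left arrows give $K\subseteq T(x,y)$. The right arrows put $(0,1,0)$, $(0,0,1)$, $(1,x,M)$ and $(1,M,y)$ into $K$. The first two of these vectors are extreme in $T(x,y)$, so they are generators of $K$. Hence $K=T(\tilde x,\tilde y)$ with $\tilde x\ge x$ and $\tilde y\ge y$. The other two vectors give the reverse inequalities.

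*Forcing a new node to carry $T'(x,y)$.* Give it the bounds $T'(M,M)\subseteq K\subseteq T'(-M,-M)$ and the arrows

$$\begin{aligned}C(x)\to K&:\ v\mapsto(v_1,0,v_2),&\qquad K\to C(x)&:\ v\mapsto(v_1,v_3+Mv_2),\\ C(y)\to K&:\ v\mapsto(0,v_1,v_2),& K\to C(y)&:\ v\mapsto(v_2,v_3+Mv_1).\end{aligned}$$

The cone $T'(x,y)$ satisfies these conditions. Conversely, the left arrows give $K\supseteq T'(x,y)$, and the right arrows make $v_1$ and $v_2$ nonnegative on $K$. Each of these two functionals vanishes on a two-dimensional subcone of $K$, so it defines a facet. There is only one further facet, and $(0,0,1)\in K$. Hence $K=T'(\tilde x,\tilde y)$ with $\tilde x\le x$ and $\tilde y\le y$. Applying the right arrows to $(1,0,\tilde x)$ and $(0,1,\tilde y)$ gives the reverse inequalities.

*The conditions.* Checking generators gives the following table.

| Arrow | Image of $v$ | The inclusion holds iff |
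|---|---|---|
| $T(x,y)\to C(z)$ | $(v_1,\ \alpha v_2+\beta v_3)$ | $z\le\alpha x+\beta y$ |
| $C(z)\to T'(x,y)$ | $(\alpha v_1,\ \beta v_1,\ v_2)$ | $z\ge\alpha x+\beta y$ |
| $T(x,z)\to C(y)$ | $(v_2,\ v_3)$ | $x\ge0,\ y\le0,\ xy\le z$ |

These arrows express (6), and all auxiliary cones are determined by the variables. □

We can now prove the universality theorem.

**Proposition 11** *Let $S=\{x\in\mathbb R^n\mid f_1(x)\ge0,\dots,f_k(x)\ge0\}$ be nonempty and compact. Suppose the polynomials $f_i$ are computed in $\ell$ steps, each a rational constant, a sum or a product. Then there are a rational binary minimal model $\mathcal A$, of multiplicity at most three and with $O(n+\ell)$ states, and HMMs $\mathcal B(x)$ such that*

$$S\to E(\mathcal A),\qquad x\mapsto\mathcal B(x),$$

*is a homeomorphism. The entries of $\mathcal B(x)$ are rational functions of $x$ over $\mathbb Q$. Among its transition probabilities are the numbers $\lambda_i(u_i-x_i)$, $i=1,\dots,n$, with rational constants $\lambda_i>0$ and $u_i$.*

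**Proof.** Introduce a variable for each coordinate and each step. A constant is a variable with a one-point range. The equation $0=x+\bar x$ provides negatives. Thus any rational affine function of at most three variables can be formed with a bounded number of conditions (6).

To impose $xy\le z$ without sign restrictions, choose a rational $c$ that bounds $|x|$ and $|y|$ on $S$. Apply the second form in (6) to

$$x+c,\qquad y-c,\qquad z-cx+cy-c^2 .$$

Imposing also $(-x)y\le-z$ gives $z=xy$.

Every variable is now forced to equal a fixed polynomial in $x_1,\dots,x_n$. Give each nonconstant variable a range containing its values on $S$, and let the ranges of the outputs $f_i$ be nonnegative. The satisfying assignments then correspond exactly to the points of $S$.

Propositions 10 and 8 give a continuous bijection from the compact set $S$ onto the Hausdorff space $E(\mathcal A)$. It is a homeomorphism. The last claim is (5). □

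**Proposition 12** *Over two letters and with multiplicity at most three, the following hold.*

1. *Every nonempty compact semialgebraic set is homeomorphic to $E(\mathcal A)$ for some rational HMM $\mathcal A$ of minimal dimension.*
2. *For every real algebraic number $\xi$, there is a rational minimal model whose smallest HMM is unique up to relabeling and has a transition probability that generates $\mathbb Q(\xi)$.*

**Proof.** 1. A compact semialgebraic set is homeomorphic to a finite simplicial complex [3, section 9.2]. The complex is described by $x\ge0$, $\sum x_i=1$, and $\prod_{i\in I}x_i=0$ for each vertex set $I$ that is not a face. Apply proposition 11, and take for $\mathcal A$ the HMM belonging to a vertex.

2. Describe $S=\{\xi\}$ by the minimal polynomial and an isolating interval. □

The next result shows that the exponent in proposition 7 is optimal, and that no fixed positive exponent holds for triples. Repeated squaring is a familiar source of poor error bounds, see [15].

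**Proposition 13** *For every $k\ge1$ there are binary HMMs $\mathcal B_t$ of minimal dimension, defined for small $t\ge0$, with $O(k)$ states and with $E(\mathcal B_0)$ a single point, such that*

$$\operatorname{dist}(\mathcal B_t,H(\mathcal B_0))\ge ct,\qquad d(\mathcal B_t,\mathcal B_0)\le Ct^{2^k}.$$

*The relative entropy between their distributions on words of length $N$ is at most $CNt^{2^{k+1}}$. The constants $c,C>0$ depend only on $k$. The multiplicity is two for $k=1$, and at most three in general.*

**Proof.** We first give a cone system with a parameter $\delta\in[0,1]$ whose solutions are the $x\in[0,1]$ with $x^{2^k}\le\delta$.

For $k=1$, take one variable with range $[0,1]$ and the loop $v\mapsto(v_1+v_2,\ \delta v_1+v_2)$. It maps $(0,1)$ into $C(x)$, and it maps $(1,x)$ into $C(x)$ iff $x^2\le\delta$.

For $k>1$, compute $y=x^{2^k}$ on $[0,1]$ by $k$ squarings as in proposition 11. Add the arrow $v\mapsto(v_1,\ v_2+\delta v_1)$ from the constant $C(0)$ to $C(y)$. It imposes $y\le\delta$.

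Apply proposition 8 with the same choices for all $\delta$. This gives models $\mathcal A_\delta$ whose transition matrices are affine in $\delta$. Let $\mathcal B_t$ be the HMM for $x=t$ and $\delta=t^{2^k}$. For $\delta=0$ the solution is unique, so $H(\mathcal B_0)$ is finite. Since $\mathcal B_t\to\mathcal B_0$, its nearest point in $H(\mathcal B_0)$ is $\mathcal B_0$ for small $t$. The first inequality now follows from (5).

Write $\mathcal A_\delta$, which is equivalent to $\mathcal B_t$, in the basis of $\mathcal B_0$. Its operators differ from those of $\mathcal B_0$ by $O(\delta)$. So does its stationary vector, because the eigenvalue 1 is simple. For small $\delta$, all these operators have $\ell^1$ norm at most $3/4$. By telescoping, the probabilities of a word of length $n$ differ by $O(\delta(n+1)(3/4)^n)$. This gives the second inequality.

By proposition 8(3), the stationary vector of $\mathcal B_0$ and its operators $\tau_{\bar c}$ with $|\bar c|=2$ are strictly positive. The same holds for the perturbed ones when $\delta$ is small. Both models therefore define Markov chains which move from $j$ to $i$ while emitting $\bar c$ with probability $(\tau_{\bar c})_{ij}$. Their initial and transition probabilities are bounded below and differ by $O(\delta)$. The start and each step thus contribute $O(\delta^2)$ to the relative entropy. Forgetting the states cannot increase it. □

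By Pinsker's inequality, telling $\mathcal B_t$ from $\mathcal B_0$ with a fixed advantage requires a sample of length at least of order $t^{-2^{k+1}}$. For $k=1$ this matches the rate $N^{-1/4}$ from section 3.

Our examples have many zero transitions. Jaeger points out that the uniqueness in his own three-state example is caused by such entries and disappears under perturbation [11, section 5]. We finish by showing that the complicated topology does not depend on them. The flow argument below is the one used for the stability of feasible sets in optimization [7].

**Proposition 14** *For every nonempty compact semialgebraic set $S$, there are binary emission matrices of multiplicity at most three and a nonempty open set of strictly positive stochastic matrices, such that each resulting stationary HMM $\mathcal A'$ has minimal dimension and $E(\mathcal A')$ is homotopy equivalent to $S$.*

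**Proof.** *Localization.* Let $\mathcal A$ be the HMM constructed in proposition 12(1), with data $\mu$ and $w_0$. For a stochastic matrix $\mu'$ near $\mu$, let $\mathcal A'$ be the stationary HMM with transition matrix $\mu'$ and the same emissions. It depends continuously on $\mu'$ and has minimal dimension by (F1).

Work in the affine space of block-diagonal matrices $R$ with $\sigma R=\sigma$. The matrices for which $\mathcal A^R$ is an HMM form a copy $\tilde S$ of $S$ together with its pairwise disjoint translates under column permutations within classes. Choose a compact semialgebraic neighborhood $U$ of $\tilde S$ with disjoint translates, on which $R$ is invertible and $R^{-1}w_0>0$.

For $\mu'$ close enough to $\mu$, every such $R$ for which $(\mathcal A')^R$ is an HMM lies in a translate of $U$. Indeed, as $\mu'\to\mu$, any sequence of these HMMs has a subsequence converging to a member of $H(\mathcal A)$, and by (1) the matrices $R$ converge too. We may also assume $R^{-1}w_0'>0$ on $U$. Hence, for $\mu'$ in an open neighborhood $\mathcal N$ of $\mu$,

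$$E(\mathcal A')\cong\{R\in U\mid R^{-1}\mu'R\ge0\}.\tag{7}$$

*Thickening.* On $U$ put

$$g_{ij}(R)=\frac{(R^{-1}\mu R)_{ij}}{(R^{-1}w_0)_i},\qquad\psi=\max_{i,j}(-g_{ij}).$$

Then $\{\psi\le0\}=\tilde S$. For a continuous semialgebraic function on a compact semialgebraic set, the inclusion $\{\psi\le0\}\subseteq\{\psi\le\eta\}$ is a homotopy equivalence for all small $\eta>0$. This is a consequence of the triangulation of such functions [3, section 9.3].

Call $g_{ij}$ *active* at $R$ if $g_{ij}(R)=-\psi(R)$. Call $R$ *critical* if a convex combination of the active gradients vanishes. The critical set is semialgebraic, so it is a finite union of connected manifolds on each of which the same functions are active. On each manifold these functions coincide with $-\psi$, so the restriction of $\psi$ has zero differential. There are thus only finitely many critical values.

Fix a small noncritical $\eta>0$ such that $\{\psi\le\eta\}$ lies in the interior of $U$ and the strictly positive matrix

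$$\mu^*=\frac{\mu+\eta\,w_0\sigma}{1+\eta}$$

lies in $\mathcal N$. For $\mu'$ near $\mu^*$ put

$$g'_{ij}(R)=(1+\eta)\frac{(R^{-1}\mu'R)_{ij}}{(R^{-1}w_0)_i}-\eta,\qquad\psi'=\max_{i,j}(-g'_{ij}).$$

The set in (7) is $\{\psi'\le\eta\}$, and $g'_{ij}=g_{ij}$ when $\mu'=\mu^*$.

*Stability.* At every point of $\{\psi=\eta\}$, some direction strictly increases all active functions. A partition of unity combines these directions into a smooth vector field $X$ with compact support in the interior of $U$. By compactness, there is $s>0$ such that

$$Xg_{ij}>2s\quad\text{wherever}\quad\psi\le\eta+2s\ \text{ and }\ g_{ij}\le-\eta+2s.$$

For all $\mu'$ in a neighborhood of $\mu^*$, we have $|g'_{ij}-g_{ij}|<s$ and $|Xg'_{ij}-Xg_{ij}|<s$ on $U$. Along the flow of $X$, each of $\psi$ and $\psi'$ then decreases at rate at least $s$ while its value lies in $[\eta-s,\eta+s]$.

Consequently $\{\psi\le\eta\}$ and $\{\psi'\le\eta\}$ are forward invariant, and the time-one map sends each into the other. Both compositions are homotopic to the identity through the flow. The two sets are thus homotopy equivalent, which proves the claim. □

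## 6 Discussion

For HMMs of minimal dimension, the uniqueness theorem of [11] has a useful extension by exactly one step:

1. With aliased pairs, the equivalent HMMs form a convex set in suitable coordinates. There is a canonical representative, local uniqueness implies global uniqueness, and approximate equivalence costs at most a square root.
2. With aliased triples, the space of equivalent HMMs is subject to no topological restriction beyond being a nonempty compact polyhedron. A binary alphabet, an invertible and primitive transition matrix, and positive emission probabilities do not change this.

The threshold has a geometric explanation. The convex hull of two segments on a line is a segment, whereas the convex hull of two triangles need not be a triangle.

The results have limits. The constant in proposition 7 depends on the model. The examples of section 5 use a growing number of triples, which is unavoidable because each class contributes at most six dimensions to $E$. In proposition 14 the transitions may be perturbed freely, but the emissions stay tied. Finally, section 3 says nothing about processes whose smallest HMMs have more states than their dimension. Such HMMs need not be related by a change of basis, and we do not know a condition that makes their space a ball.
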